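\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newcommand{\PP}{\mathcal{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\GG}{\mathcal{G}}

\newtheorem{theo}{Theorem}
\newtheorem{lem}[theo]{Lemma}
\theoremstyle{definition}
\newtheorem{dfn}[theo]{Definition}
\newtheorem{rem}[theo]{Remark}
\newtheorem{prob}[theo]{Problem}

\title[Vertex nim plus star]{Vertex nim plus star is EXPTIME-complete on undirected graphs with binary weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In {\sc Vertexnim} and {\sc Vertex NimG}, Nim heaps sit on the vertices of a graph, and a player decreases the heap under a token before sliding the token along an edge. Duch\^ene and Renault showed that on undirected graphs the winner of either game can be found in polynomial time. We prove that, with weights written in binary, finding the winner becomes EXPTIME-complete as soon as a separate heap of size one is added. Thus the positions of nim-value $0$ of these games are recognizable in polynomial time, while those of nim-value $1$ provably are not. For {\sc Vertex NimG} on undirected graphs with binary weights, we also prove EXPTIME-completeness under mis\`ere play, and under the convention in which the token is moved first. The last result covers {\sc Neighboring Nim}. Burke and George asked whether that game is in PSPACE; it is not, unless PSPACE equals EXPTIME.
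\end{abstract}

\maketitle

\section{Background and definitions}

We use the standard vocabulary of impartial games \cite{Win}. A position is $\N$ if the player to move wins, and $\PP$ otherwise. Except in Section~\ref{sec:misere}, a player who cannot move loses. The \emph{nim-value} $\GG(X)$ of a position $X$ is the least nonnegative integer that is not the nim-value of an option of $X$. We write $X+*$ for the sum of $X$ and a heap of size one, that is, for $X$ with a single pass available to whoever wants it first. Then $X$ is $\PP$ exactly when $\GG(X)=0$, and $X+*$ is $\PP$ exactly when $\GG(X)=1$.

Bouton's solution of Nim \cite{Bou} is efficient in a strong sense. It is polynomial in the number of digits of the heaps, although a play can be exponentially long, and it also handles sums and mis\`ere play. These are among the requirements that Fraenkel \cite{Fra} puts on an efficient strategy. The purpose of this paper is to find out how much of this survives when the heaps are placed on the vertices of an undirected graph.

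After Fukuyama \cite{Fuk} had studied heaps placed on edges, Stockman \cite{Sto} introduced the following game.

\begin{dfn}
{\sc Vertex NimG}. A position $(G,w,u)$ consists of an undirected graph $G=(V,E)$, a weight function $w:V\to\mathbb{N}$, and a token on the \emph{current vertex} $u$. A vertex of weight $0$ is \emph{empty}. In the \emph{remove then move} version, {\sc NimG-RM}, a player decreases $w(u)$ and then moves the token to a neighbor of $u$. In particular he has no move if $u$ is empty. In the \emph{move then remove} version, {\sc NimG-MR}, a player moves the token to a nonempty neighbor $v$ of $u$ and then decreases $w(v)$.
\end{dfn}

A weight may always be decreased to any smaller nonnegative integer. Duch\^ene and Renault \cite{DR} proposed a variant which, like Nim, goes on until no weight is left.

\begin{dfn}
{\sc Vertexnim}. The graph is undirected and connected, and the weights are positive. Moves are as in {\sc NimG-RM}, except that a vertex is deleted when it is emptied. Its neighbors then become pairwise adjacent, each of them receives a loop, and the token goes to one of them. The player who empties the last vertex wins.
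\end{dfn}

The following is known about these games.
\begin{itemize}
\item \emph{Remove then move.} The outcome of {\sc Vertexnim}, in normal or mis\`ere play, and the normal outcome of {\sc NimG-RM} can be computed with $O(|V||E|)$ operations \cite{DR}. Renault and Schmidt \cite{RS} proved that mis\`ere {\sc NimG-RM} is PSPACE-hard.
\item \emph{Move then remove.} With a loop on every vertex, {\sc NimG-MR} is called {\sc Neighboring Nim}. Burke and George \cite{BG} proved it PSPACE-hard. They asked whether it belongs to PSPACE, and what the complexity is without loops. Their lower bound also holds without loops, and in mis\`ere play \cite{RS}.
\end{itemize}
As for sums, Morris \cite{Mor} showed that sums of easy partisan games can be PSPACE-complete. The closest result to ours is due to Burke, Ferland and Teng \cite{BFT}. They proved that recognizing the nim-value $1$ is PSPACE-complete for {\sc Undirected Geography}, a game whose outcome is computable in polynomial time \cite{FSU}. All these lower bounds exclude a polynomial algorithm only if P differs from PSPACE.

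Throughout the paper, weights are written in binary. We prove that the following problems are EXPTIME-complete on undirected graphs:
\begin{itemize}
\item deciding the outcome of $X+*$, where $X$ is a position of {\sc Vertexnim} or of {\sc NimG-RM} (Theorem~\ref{thm:star});
\item deciding the outcome of {\sc NimG-MR} without loops, and of {\sc Neighboring Nim} (Theorem~\ref{thm:mr});
\item deciding the mis\`ere outcome of {\sc NimG-RM} and of {\sc NimG-MR} (Theorem~\ref{thm:misere}).
\end{itemize}
By the time hierarchy theorem, there is an $\varepsilon>0$ such that none of them can be solved in time $O(2^{n^\varepsilon})$ on inputs of length $n$. One can easily make up a game with such a gap between outcomes and nim-values, by giving every position of a hard game an extra move that wins at once. What we show is that the gap occurs in existing games with very simple rules.

Membership in EXPTIME is immediate in all cases. At most $|V|\prod_{v}(w(v)+1)$ positions can be reached from $(G,w,u)$, since in {\sc Vertexnim} the current graph depends only on the set of deleted vertices. Their outcomes and nim-values are obtained by dynamic programming. Hence we only prove hardness.

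The reductions of \cite{BG,RS,BFT} rest on gadgets that imitate an arc and are destroyed by one traversal. An exponentially long computation cannot pass through such gadgets. Moreover, the players are free to walk backwards and to remove as much as they like. We therefore run the computation on large heaps, and keep the destructible gadgets for the end of the game, where they serve to prove that the opponent has cheated. Section~\ref{sec:ring} describes the computation, and Section~\ref{sec:tools} the gadgets. Sections~\ref{sec:rm} and~\ref{sec:star} treat the remove then move convention and its nim-values. Section~\ref{sec:mr} treats the move then remove convention, which needs a different mechanism, and Section~\ref{sec:misere} deals with mis\`ere play.

\section{Heaps played in cyclic order}\label{sec:ring}

An instance of the \emph{word game} consists of a word $s\in\{0,1\}^k$ and a Boolean circuit $\Phi$ with $2k$ inputs. The play starts from $s$. A move replaces the current word $x$ by a word $y$ such that $\Phi(x,y)=1$ and $y<x$ as binary numbers.

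Deciding the winner is EXPTIME-hard. Indeed, every language in EXPTIME is accepted by an alternating Turing machine working in polynomial space \cite{CKS}. We may assume that the machine halts within exponentially many steps on every branch, starts in an existential state, and alternates at each step. We may also assume that it accepts by halting in a universal state and rejects by halting in an existential one. It then suffices to take as words a decreasing step counter followed by a configuration.

We fix an instance of the word game, from which all our reductions start. We first encode it in the differences between Nim heaps.

Let $m=6(2k-1)$ and $M=2^{k+2}$. Take $m$ \emph{cells} $0,\dots,m-1$, with indices read modulo $m$, and cut them into six consecutive \emph{segments} $S_0,\dots,S_5$ of $2k-1$ cells. Cell $i$ consists of two \emph{heaps} $h_i^0,h_i^1$. From now on, the word heap refers to these $2m$ objects, whose set is denoted by $H$. For $v\in H$, let $e_v\in\mathbb{Z}^H$ be the corresponding unit vector.

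For $w\in\mathbb{Z}^H$, put $d_i(w)=w(h_i^1)-w(h_i^0)$. Cell $i$ is \emph{blank} if $d_i(w)=0$. Its \emph{bit} is $1$ if $d_i(w)>0$, and $0$ otherwise. The \emph{word} of a segment is formed by the bits of its first, third, \dots, $(2k-1)$th cells.

The initial vector $w_0$ gives weight $M$ to every heap, except for one heap in each cell of $S_2\cup S_3$, which has weight $M-1$. These heaps are chosen so that the word of $S_3$ is $s$. Let $r_i(w)$ be the total weight of cell $i$ in $w_0$ minus its total weight in $w$, and set
\[
\Delta_i(w)=r_i(w)-r_{i+1}(w)\quad(0\le i<m-1),\qquad
\Delta_{m-1}(w)=r_{m-1}(w)-r_0(w)+1 .
\]
Thus $\Delta_i$ depends only on cells $i$ and $i+1$. Removing $\delta$ from cell $i$ adds $\delta$ to $\Delta_i$ and subtracts $\delta$ from $\Delta_{i-1}$. Finally, let $\pi(t)=t-1$ for odd $t$, and $\pi(t)=t+3 \bmod 6$ for even $t$.

\begin{dfn}\label{def:valid}
A vector $w\in\mathbb{Z}^H$ is \emph{valid at $i$} if the following conditions hold.
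\begin{enumerate}
\item[(V1)] $\Delta_i(w)=1$, and $\Delta_j(w)=0$ for all $j\neq i$.
\item[(V2)] $|d_j(w)|\le 1$ for all $j$.
\item[(V3)] If $i$ is the last cell of a segment $S_t$ and is not blank, then the word game has a move from the word of $S_{\pi(t)}$ to the word of $S_t$.
\end{enumerate}
It is \emph{valid} if it is valid at some cell. The \emph{ring game} starts from $w_0$, which is valid at $m-1$. A move decreases one heap and must leave a valid vector.
\end{dfn}

\begin{lem}\label{lem:ring}
In the ring game, every move from a vector valid at $i$ removes exactly $1$ from a heap of cell $i+1$, and gives a vector valid at $i+1$. All weights remain positive, and the ring game has the same outcome as the word game.
\end{lem}

\begin{proof}
The first assertion holds because no $\Delta_j$ may become negative. The cells are therefore played in cyclic order. A player who meets a blank cell \emph{writes} in it a bit of his choice, subject only to (V3). A player who meets a nonblank cell must \emph{erase} it, that is, make it blank, by (V2). He can always do so. Hence the play repeats the following schedule:
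\[
\begin{array}{lll}
\text{write } S_0,S_1, & \text{erase } S_2,S_3, & \text{write } S_4,S_5,\\
\text{erase } S_0,S_1, & \text{write } S_2,S_3, & \text{erase } S_4,S_5.
\end{array}
\]
When the writing of $S_t$ ends, $S_{\pi(t)}$ is the segment written just before it, or the segment holding $s$ at the very beginning. It has not been erased yet.

Segments have odd length. So the first player chooses all the bits of the words of $S_0,S_4,S_2$, including the last one, and the second player does the same for $S_1,S_5,S_3$. The other cells of these segments impose no constraint. The players thus take turns in writing a word, and the first who fails to write a legal move of the word game is blocked. This gives the equality of outcomes.

The word game lasts fewer than $2^k$ moves, and each full round of the cells contains at least two of them. So each heap loses at most $2^k<M-1$.
\end{proof}

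A \emph{comparison} is a triple $\alpha=(a,b,c)$, where $a,b$ are distinct heaps and $c\in\{0,1,2\}$. It is \emph{true} if $w(a)>w(b)+c$. Let $J$ be the graph on $H$ in which two heaps are adjacent when they lie in consecutive cells. For a heap $v$, let $\chi_v$ be the statement that $w$ can be made valid at the cell of $v$ by giving $w(v)$ a suitable integer value. Note that $\chi_v$ does not depend on $w(v)$.

\begin{lem}\label{lem:read}
One can build in polynomial time a Boolean circuit that decides from the comparisons whether $w$ is valid. For each heap $v$, one can likewise build a circuit that decides $\chi_v$ from the comparisons $(a,b,c)$ for which $ab$ is an edge of $J-v$.
\end{lem}

\begin{proof}
In a valid vector, the total weights of two cells differ by at most $2$ by (V1), so two heaps differ by at most $2$ by (V2). Moreover, validity is unchanged when a constant is added to all heaps. The graphs $J$ and $J-v$ are connected. Hence the comparisons along their edges either reveal a difference larger than $2$, in which case we reject, or determine the weights of their vertices up to an additive constant. Definition~\ref{def:valid} can then be checked in polynomial time. For $\chi_v$, we try the three values of $w(v)$ allowed by (V2). These algorithms are converted into circuits in the standard way.
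\end{proof}

\section{Arcs, switches and Boolean circuits}\label{sec:tools}

The remove then move convention will be studied through an auxiliary game.

\begin{dfn}
{\sc Strict NimG} is {\sc NimG-RM} on a graph without loops, with a nonempty starting vertex, and with the additional rule that the token may only be moved to a nonempty vertex. A player who cannot complete such a move loses.
\end{dfn}

This section applies both to {\sc Strict NimG} and to {\sc NimG-MR} without loops. In either game, a player \emph{moves to} $v$ when he puts the token on $v$. A \emph{unit vertex} is a vertex of initial weight $1$. A part of the graph is \emph{intact} if it is in its initial state.

\begin{dfn}
A \emph{mixed graph} has edges and also arcs, possibly parallel. Instead of following an edge, a player may \emph{offer} an arc $xy$ that leaves the current vertex $x$. In {\sc Strict NimG}, he does so after decreasing $w(x)$. The arc is deleted, and his opponent chooses one of two answers.
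\begin{itemize}
\item He \emph{accepts}. The offering player completes his turn as if $xy$ were an edge, and loses if $y$ is empty.
\item He \emph{refuses}, which is allowed only if $x$ is nonempty. In {\sc NimG-MR}, he must decrease $w(x)$ to do so. The token stays on $x$, and the offering player plays again.
\end{itemize}
\end{dfn}

For {\sc Strict NimG}, the gadget below is that of Renault and Schmidt \cite{RS}, lengthened so that its ends may carry large weights. The idea of punishing a backward move by a choice of parity on a vertex of weight $2$ is due to Burke and George \cite{BG}.

\begin{lem}\label{lem:arc}
In both games, a position on a mixed graph can be transformed in polynomial time into a position with the same outcome on an undirected graph without loops. The starting vertex and its weight are unchanged.
\end{lem}

\begin{proof}
Replace each arc $xy$ by a path $xz_1z_2z_3z_4z_5z_6y$ in {\sc Strict NimG}, and by a path $xz_1z_2z_3z_4z_5y$ in {\sc NimG-MR}. In both cases, add the chord $z_2z_4$. The vertex $z_4$ has weight $2$, and the other $z_i$ are unit vertices. Let $A$ be a player who enters this gadget, and let $B$ be his opponent.

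\smallskip
\noindent$\bullet$ \emph{$A$ moves from $x$ into an intact gadget.} If $x$ is nonempty, $B$ may return from $z_1$ to $x$, which has the effect of a refusal. His only other move is to $z_2$. We show that $A$ then has nothing better than a line of play in which he is the one to move to $y$, and that he can force this line.

In {\sc Strict NimG}, if $A$ moves to $z_4$, then $B$ empties it, moves to $z_3$ and wins. So $A$ moves to $z_3$, $B$ to $z_4$, and $A$ to $z_5$. Here $A$ must empty $z_4$, since otherwise $B$ returns there and wins. Then $B$ moves to $z_6$, and $A$ can only move to $y$.

In {\sc NimG-MR}, if $A$ moves to $z_3$, then $B$ leaves $1$ on $z_4$, $A$ moves to $z_5$, and $B$ wins on $z_4$. If $A$ empties $z_4$, then $B$ wins on $z_3$. So $A$ leaves $1$ on $z_4$. If $B$ moves to $z_3$, the moves of $A$ to $z_4$ and of $B$ to $z_5$ are forced, and $A$ can only move to $y$. If $B$ moves to $z_5$, a return of $A$ to $z_4$ loses to $z_3$, so again $A$ must move to $y$.

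This has the effect of an acceptance. Both ends of the gadget are now empty, so it cannot be entered again.

\smallskip
\noindent$\bullet$ \emph{$A$ moves from $y$ into a gadget that is intact, except possibly for $z_1$.} We show that $A$ loses. Once $z_2$ and $z_5$ are empty, $z_3$ and $z_4$ are unreachable from $z_1$. So whether the move from $z_2$ to $z_1$ is available and winning does not depend on the play in the triangle $z_2z_3z_4$. It suffices to show that $B$ can, as he prefers, either obtain this move or leave $A$ with no other move that avoids defeat.

In {\sc Strict NimG}, $A$ moves to $z_6$, $B$ to $z_5$ and $A$ to $z_4$. To obtain the move, $B$ empties $z_4$ and moves to $z_3$, which forces $A$ to $z_2$. To give it away, $B$ leaves $1$ on $z_4$ and moves to $z_2$. A move of $A$ to one of $z_3,z_4$ then loses to a move to the other.

In {\sc NimG-MR}, $A$ moves to $z_5$ and $B$ to $z_4$. To obtain the move, $B$ leaves $1$ there. Then $A$ moves to $z_2$, either at once or after he has moved to $z_3$ and $B$ has emptied $z_4$. To give the move away, $B$ empties $z_4$. He then answers $z_2$ by winning on $z_3$, and answers $z_3$ by moving to $z_2$.

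\smallskip
Apart from losing moves, the two positions therefore give the players the same choices, and the lemma follows by induction on the length of the game.
\end{proof}

An arc leaving a unit vertex can never be refused, so it behaves as an ordinary directed move. With such arcs we build two devices, in the spirit of the classical reductions for {\sc Geography} \cite{Sch}.

A \emph{switch with target $y$} is a directed cycle $f_1f_2f_3f_4$ of unit vertices, together with an arc $f_2y$. It is reached from outside only by arcs ending at $f_1$, its \emph{entrance}, or at $f_4$. An outside arc ending at $f_4$ is a \emph{probe} of the switch. The switch is \emph{off} when it is intact, and \emph{on} once the token has gone through $f_1,f_2,y$. It has two properties.
\begin{enumerate}
\item[(S1)] \emph{A player who moves to the entrance is, two moves later, the one who must move to the target.} Indeed, his opponent moves to $f_2$, and the alternative $f_3$ loses to $f_4$. In particular he loses if the target is empty.
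\item[(S2)] \emph{A player who moves along a probe wins if and only if the switch is on.} If it is on, his opponent is blocked on $f_4$. If it is off, the opponent moves to $f_1$, the player moves to $f_2$, and the opponent wins by moving to $f_3$.
\end{enumerate}

All Boolean circuits are assumed to consist of NOR gates, of any fan-in. To \emph{install} a circuit, we create a unit vertex for each gate, with an arc to each of its arguments. Each input is represented by the vertex $f_1$ or $f_4$ of some switch. Moving to a gate wins exactly when no move to one of its arguments wins. By induction we get the following property.
\begin{enumerate}
\item[(C)] \emph{Suppose that, whatever the path followed in the circuit, moving to an input wins if and only if this input is true. Then moving to the output gate wins if and only if the circuit evaluates to true.}
\end{enumerate}

\section{Remove then move}\label{sec:rm}

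\begin{theo}\label{thm:strict}
Deciding the outcome of {\sc Strict NimG} on undirected graphs with binary weights is EXPTIME-complete.
\end{theo}

In this game a player can prevent a refusal by emptying the vertex he leaves. We use this to enforce any rule that depends only on the set of empty vertices.

\begin{dfn}
In the \emph{guarded game}, {\sc Strict NimG} is played on an undirected graph in which each vertex $v$ has a \emph{guard} $\psi_v$. This is a Boolean circuit whose inputs are the statements ``$x$ is nonempty'', for $x\neq v$. A player may move to $v$ only if $\psi_v$ is true after he has decreased the current vertex. The guard of the starting vertex is initially true.
\end{dfn}

\begin{lem}\label{lem:guard}
The guarded game reduces in polynomial time to {\sc Strict NimG}.
\end{lem}

\begin{proof}
By Lemma~\ref{lem:arc}, we may build a mixed graph. For each vertex $x$ of the given graph, add a switch $F_x$ with target $x$. Then do the following for each vertex $v$ of the given graph.
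\begin{itemize}
\item Add a probe from $v$ to $F_x$, for every $x\neq v$.
\item Install $\psi_v$, representing ``$x$ is nonempty'' by the entrance of $F_x$.
\item Add one more gate $g_v$, with an arc to the output of $\psi_v$ and a probe of $F_v$. Add the arc $vg_v$.
\end{itemize}

Suppose that the first arc offered during the play is $vg_v$, that it is accepted, and that the descent through $\psi_v$ ends with a player $A$ moving to the entrance of $F_x$. Then $x\neq v$. If $x$ is empty, $A$ loses by (S1). Otherwise $A$ moves to $x$, and $F_x$ is the only switch that is on. We check that his opponent $B$ loses.
\begin{itemize}
\item If $B$ follows an edge to a vertex $y$, then $A$ empties $y$ and probes $F_x$.
\item If $B$ offers a probe, then $A$ accepts, since the probed switch is off.
\item If $B$ offers $xg_x$, then $A$ accepts and probes $F_x$ from $g_x$.
\end{itemize}
So $A$ wins exactly when $x$ is nonempty. As $F_v$ is off, (C) shows that the accepted offer of $vg_v$ wins exactly when $\psi_v$ is false.

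Now consider a position in which no arc has been offered yet, with the token on $v$. If $\psi_v$ is false, the player to move wins by emptying $v$ and offering $vg_v$. If $\psi_v$ is true, each of his offers loses when accepted. Hence moves that violate a guard lose, and so do offers made after a move that respects its guard. The remaining moves are those of the guarded game.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:strict}]
We reduce the ring game to the guarded game. Start from the graph $J$. Choose a heap $u_0$ of cell $m-1$, put the token on it, and give the heaps the weights $w_0+e_{u_0}$.

For each comparison $\alpha=(a,b,c)$ with $ab\in E(J)$, add unit vertices $t^\alpha_0,\dots,t^\alpha_c$, each adjacent to $a$. We say that $\alpha$ is \emph{under test} if $t_0^\alpha$ is empty. For each heap $v$, take a NOR circuit $C_v$ for the negation of $\chi_v$, as given by Lemma~\ref{lem:read}. Add its gates as unit vertices, each joined by an \emph{edge} to its arguments, where the input $\alpha$ is the vertex $t_0^\alpha$. Join the output gate of $C_v$ to $v$.

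The guards are as follows. In the guard of a vertex, that vertex itself is regarded as nonempty.
\begin{itemize}
\item For a gate: no comparison is under test, and no argument of the gate is empty.
\item For $t_0^\alpha$: no comparison is under test, and some gate is empty.
\item For $t_i^\alpha$, with $i\ge1$ and $\alpha=(a,b,c)$: the vertex $t^\alpha_{i-1}$ is empty and $a$ is not.
\item For a heap $v$: either no vertex is empty, or some $\alpha=(a,b,c)$ is under test and one of the following holds:
\begin{itemize}
\item $v=a$, and $b$ is nonempty;
\item $v=b$, $a$ is nonempty, and $t_c^\alpha$ is empty.
\end{itemize}
\end{itemize}

\smallskip
\noindent$\bullet$ \emph{Leaving the heaps.} The first move that leaves $H$ must go from a heap $v$ to the output of $C_v$. At that time all heaps other than $v$ are nonempty. From a gate, the guards allow exactly the moves to its arguments.

Suppose that the descent ends with a player $A$ moving to $t_0^\alpha$, where $\alpha=(a,b,c)$. Then $a,b\neq v$. From now on, the guards force the token to follow the route
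\[
t_0^\alpha,\ a,\ t_1^\alpha,\ a,\ \dots,\ t_c^\alpha,\ a,\ b,\ a,\ b,\ \dots
\]
and they forbid emptying $a$ or $b$. The moves from $a$ are made by $A$, who can afford $w(a)-1$ of them. The moves from $b$ are made by his opponent, who can afford $w(b)-1$ of them. So $A$ wins if and only if $w(a)-1\ge c+w(b)$, that is, if and only if $\alpha$ is true. By the induction that gave (C), moving from $v$ to the output of $C_v$ wins if and only if $\chi_v$ is false.

Initially $\chi_{u_0}$ is true. So the outcome does not change if we allow only the moves that leave a positive weight on the current heap and go to a neighbor $v$ in $J$ for which $\chi_v$ is true.

\smallskip
\noindent$\bullet$ \emph{Moving among the heaps.} Let $w$ be a position of the ring game, valid at $i$. Suppose that the token is on a heap $u$ of cell $i$ and that the weights are $w+e_u$. This is the case at the start. The player removes some $\delta\ge1$ from $u$, after which $\Delta_i=\delta$ and $\Delta_{i-1}=1-\delta$. He then moves to a neighbor $v$.

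If $v$ is in cell $i-1$, then $\chi_v$ is false, since $\Delta_i$ is nonzero and does not depend on the weight of $v$. Suppose that $v$ is in cell $i+1$. Then $\Delta_{i-1}$ does not depend on the weight of $v$, so $\chi_v$ requires $\delta=1$. In that case, the only weight of $v$ that gives $\Delta_i=0$ is $w(v)-1$.

So the move is allowed exactly when $\delta=1$ and $w'=w-e_v$ is an option of $w$ in the ring game. It leaves the positive weight $w(u)$ on $u$, and it leads to the weights $w'+e_v$ with the token on $v$. Hence the guarded game has the same outcome as the ring game. We conclude by Lemmas~\ref{lem:ring} and~\ref{lem:guard}.
\end{proof}

\section{Nim-values}\label{sec:star}

\begin{theo}\label{thm:star}
For each of {\sc Vertexnim} and {\sc NimG-RM}, the following problem is EXPTIME-complete: given a position $X$ on a connected undirected graph without loops, with binary weights, decide whether $\GG(X)=1$, or equivalently whether $X+*$ is $\PP$.
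\end{theo}

The case of {\sc Vertexnim} looks harder, because deletions keep adding edges and no player is ever blocked. The next lemma shows that, as far as the values $0$ and $1$ are concerned, a vertex of weight $3$ acts as an empty vertex of {\sc NimG-RM}. We write $\GG_{\rm V}$, $\GG_{\rm RM}$ and $\GG_{\rm S}$ for nim-values in {\sc Vertexnim}, {\sc NimG-RM} and {\sc Strict NimG}.

\begin{lem}\label{lem:shift}
Let $G$ be a connected graph without loops and with at least four vertices. For every $w:V\to\mathbb{N}$ and every $u\in V$,
\[
\min\{\GG_{\rm V}(G,w+3,u),\,2\}=\min\{\GG_{\rm RM}(G,w,u),\,2\}.
\]
\end{lem}

\begin{proof}
We establish four facts about {\sc Vertexnim}. Loops are allowed in the first three.

\smallskip
\noindent(1) \emph{If the current vertex has a loop and weight $n$, the value is at least $n-1$.}
Call this position $X_n$. For $n\ge2$, the options of $X_n$ include $X_{n-1}$ and all the options of $X_{n-1}$. So $\GG(X_n)>\GG(X_{n-1})$.

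\smallskip
\noindent(2) \emph{If there are at least two vertices, the current one has weight $1$, and all others have weight at least $2$, the value is $0$.}
Every move deletes the current vertex and reaches a vertex with a loop, so every option has a nonzero value by (1).

\smallskip
\noindent(3) \emph{If there are at least three vertices, a vertex $x$ has weight $1$, all others have weight at least $3$, and the token is on a neighbor $y\neq x$ of $x$, the value is at least $2$.}
Emptying $y$ and moving to $x$ gives the value $0$ by (2). Leaving $1$ on $y$ and moving to $x$ gives the value $1$. Indeed, the next player deletes $x$ and moves either to $y$, which gives the value $0$ by (2), or elsewhere, which gives a value at least $2$ by (1).

\smallskip
\noindent(4) \emph{If there are at least four vertices and no loop, a vertex $x$ has weight $2$, all others have weight at least $3$, and the token is on a neighbor $y$ of $x$, the value is at least $2$.}
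First, leaving $2$ on $y$ and moving to $x$ gives the value $0$. Indeed, if the next player empties $x$, he reaches a nonzero value by (1). If he leaves $1$ on $x$, he moves to some $z\neq x$. Emptying $z$ and returning to $x$ then gives the value $0$ by (2), so he has again reached a nonzero value.

Second, emptying $y$ and moving to $x$ gives the value $1$. Indeed, $x$ now has a loop. Leaving $1$ on $x$ and staying there gives the value $0$ by (2). All other options have value at least $2$, by (3) if they leave $1$ on $x$, and by (1) if they empty it.

\smallskip
Now consider $(G,w+3,u)$. By (1), (3) and (4), the options that leave $0$, $1$ or $2$ on $u$ have value at least $2$. The other options are exactly the positions $(G,w'+3,v)$ such that $(G,w',v)$ is an option of $(G,w,u)$ in {\sc NimG-RM}. For any position $X$, the number $\min\{\GG(X),2\}$ depends only on which of the values $0$ and $1$ occur among the options of $X$. The lemma follows by induction on the total weight.
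\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:star}]
Let $(G,w,u)$ be a position of {\sc Strict NimG}. We may assume that $G$ is connected and has at least two vertices. As in \cite{RS,BFT}, attach a new pendant vertex to each vertex of $G$. Call the resulting graph $G^\circ$, and extend $w$ by giving weight $0$ to the new vertices.

In {\sc NimG-RM} on $G^\circ$, the options from a nonempty vertex are those of {\sc Strict NimG} on $G$, together with the moves to an empty vertex. There is at least one move of the latter kind, and all of them lead to the value $0$. By induction,
\[
\GG_{\rm RM}(G^\circ,w,u)=1+\GG_{\rm S}(G,w,u).
\]
So $(G,w,u)$ is $\PP$ in {\sc Strict NimG} if and only if $\GG_{\rm RM}(G^\circ,w,u)=1$. By Lemma~\ref{lem:shift}, this is also equivalent to $\GG_{\rm V}(G^\circ,w+3,u)=1$. Since EXPTIME is closed under complement, Theorem~\ref{thm:strict} gives the result.
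\end{proof}

\begin{rem}
A single vertex of weight $1$ is a position of {\sc Vertexnim} equal to $*$. Hence deciding the outcome of the sum of two {\sc Vertexnim} positions with binary weights is EXPTIME-complete, although each summand is solved in polynomial time by \cite{DR}. With unary weights, plays have polynomial length and the problem is in PSPACE.
\end{rem}

\begin{prob}
Does Theorem~\ref{thm:star} remain true for planar graphs, or for graphs of bounded degree?
\end{prob}

\section{Move then remove}\label{sec:mr}

\begin{theo}\label{thm:mr}
Deciding the outcome of {\sc NimG-MR} on undirected graphs with binary weights is EXPTIME-complete. This holds for graphs without loops, and also for graphs with a loop on every vertex, that is, for {\sc Neighboring Nim}.
\end{theo}

The proof of Lemma~\ref{lem:guard} fails here. A player has no control over the vertex he leaves, so an offer made from a large heap can always be refused, at the cost of one unit. We amplify this small cost by a binary carry: the nim-sum $2M\oplus 2M$ is $0$, whereas $(2M-1)\oplus 2M$ is larger than every weight in the graph. We first need a general lemma.

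\begin{lem}\label{lem:loop}
Consider a position of {\sc NimG-MR} on an undirected graph $G$ without loops.
\begin{enumerate}
\item[(i)] If the current vertex is empty, adding loops does not change the outcome.
\item[(ii)] Suppose that a triangle $xpq$ is joined to the rest of $G$ only by an edge $xv$, that the token is on $v$, that $w(p)=w(q)$, and that $w(x)>w(v)$. Then the position is $\N$.
\end{enumerate}
\end{lem}

\begin{proof}
Call a winning move \emph{minimal} if leaving any smaller weight on the same vertex would not win. A player who has a winning move has a minimal one. If he plays only minimal winning moves, he wins even against an opponent who is also allowed to decrease the current vertex without moving the token. Indeed, by minimality such a decrease gives an $\N$ position. This proves (i), since no loop can be used in the very first move.

For (ii), the first player wins on $G-\{p,q\}$ by moving to $x$ and removing $1$ at each turn, since his opponent exhausts $v$ first. So he also wins there with minimal moves. He follows this minimal strategy on $G$, and he answers a move on $p$ or $q$ by the same move on the other one. The opponent can only enter $\{p,q\}$ from $x$, and he can only leave it by decreasing $x$. Seen in $G-\{p,q\}$, such an excursion is a decrease of the current vertex, which the strategy withstands.
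\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mr}]
We build a position on a mixed graph, with an empty starting vertex, that has the same outcome as the ring game. This suffices by Lemmas~\ref{lem:ring}, \ref{lem:arc} and~\ref{lem:loop}(i). The graph consists of the following parts, where $j$ ranges over $\{1,2\}$.
\begin{itemize}
\item A clique on $H$, with weights $w_0$. The empty starting vertex and a unit vertex $\ell$ are both adjacent to all heaps.
\item A switch $F$ with target $\ell$.
\item For each $j$ and each comparison $\alpha=(a,b,c)$, a switch $R^j_\alpha$ with target $a$, and $c$ parallel probes from $a$ to $R^j_\alpha$.
\item For each $j$, an installed circuit $C_j$ for ``$w$ is not valid'', given by Lemma~\ref{lem:read}. The input $\alpha$ is represented by the entrance of $R^j_\alpha$.
\item A unit vertex $\ell'$, an arc $\ell\ell'$, a probe from $\ell'$ to $F$, and arcs from $\ell'$ to the outputs of $C_1$ and $C_2$.
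\item For each heap $v$ and each $j$, a \emph{trap} $T(v,j)$ of \emph{index} $j$. This is a triangle $xpq$ whose three vertices have weight $2M$, with an edge $xv$. An arc goes from $p$ to the output of a circuit installed for this trap alone, which computes the condition
\begin{quote}
``$\ell$ is nonempty, or some switch $R^{j'}_{(a,b,c)}$ with $j'\neq j$ or $v\in\{a,b\}$ is on''.
\end{quote}
The input ``$\ell$ is nonempty'' is represented by the entrance of $F$. The other inputs are read by probes.
\end{itemize}
The construction takes polynomial time. Informally, moving to $\ell$ accuses the opponent of having left an invalid vector. The traps punish a player who ignores the accusation, and they keep the test of a comparison on its two heaps.

Only two kinds of arcs can be refused: the probes leaving heaps, and the arcs of the traps. We call them \emph{heavy}. A heavy probe is \emph{live} if its switch is on, and the arc of a trap is \emph{live} if its condition is true. We shall use the following property.
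\begin{enumerate}
\item[(L)] \emph{An accepted offer of a heavy arc wins for the offering player if and only if the arc is live.}
\end{enumerate}
When $\ell$ is empty, moving to the entrance of $F$ is impossible or losing, so (L) follows from (S2) and (C). The other case that we need is treated in Step 2.

The \emph{effective weight} of a vertex is its weight minus the number of live arcs that still leave it. A clique is \emph{balanced} if its effective weights are nonnegative and have nim-sum $0$. Where (L) holds, a player has the following two answers at his disposal.
\begin{enumerate}
\item[(A1)] \emph{If the opponent decreases a vertex of a balanced clique, or offers a heavy arc leaving it, the player can either win or restore the balance with the token in the clique.}
\item[(A2)] \emph{If the opponent moves into an intact trap whose arc is live, the player can balance this trap.}
\end{enumerate}
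For (A1), the player accepts an arc that is not live. He refuses a live arc by removing $1$, which is possible and leaves the effective weight unchanged. If the opponent makes an effective weight negative, the player offers the live arcs of this vertex one after the other. They outnumber its weight, so one of them is accepted. After any other decrease, Bouton's strategy restores the nim-sum $0$. It does so on another vertex of the clique, since the vertex just played would have to recover its former weight.

For (A2), if the opponent leaves $n<2M$ on $x$, the player decreases $q$ to $n\oplus(2M-1)$. This is smaller than $2M$, because $2M$ is a power of $2$.

\smallskip
\noindent$\bullet$ \emph{Step 1. Suppose that $\ell$ is empty, all the switches $R^j_\alpha$ are off, and at most one trap is not intact. Then a player who moves to a heap $v$ loses.}

The vertex $\ell'$ and the circuits $C_j$ can no longer be reached. No heavy arc is live, and no move along an edge changes this. By (L) all offers lose, so we may ignore the arcs and play on the undirected graph formed by the heaps and the traps. One of the two traps of $v$ is intact, and $2M>w(v)$. Hence Lemma~\ref{lem:loop}(ii) applies.

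\smallskip
\noindent$\bullet$ \emph{Step 2. Property (L) holds when $\ell$ is nonempty, all switches are off, and at most one trap is not intact.}

By (S2) and (C), it suffices to show that moving to the entrance of $F$ wins. The player who does so moves to $\ell$, and $F$ is then on. If his opponent moves to a heap, Step 1 applies. If the opponent moves to $\ell'$, the player probes $F$.

\smallskip
\noindent$\bullet$ \emph{Step 3. Suppose that $\ell$ is empty, all switches are off, and no heavy probe has been offered. Suppose that the traps of index $j$ are intact, and that each other trap is either intact, or balanced when its arc (if still present) is counted as live. Then moving to the entrance of $R^j_\alpha$ wins if and only if $\alpha$ is true.}

Let $\alpha=(a,b,c)$, and let $A$ be the player who moves to the entrance. By (S1) he must move to $a$. From then on, the live arcs are the $c$ probes from $a$ to $R^j_\alpha$, the arcs of $T(a,j)$ and $T(b,j)$, and the arcs of the traps whose index is not $j$.

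If $\alpha$ is true, $A$ decreases $a$ to $w(b)+c$, which balances $\{a,b\}$. Suppose that $\alpha$ is false. Then either $a$ is empty and $A$ loses, or $A$ leaves on $a$ an effective weight smaller than $w(b)$. If this effective weight is negative, his opponent wins as in (A1). Otherwise the opponent decreases $b$ so as to balance $\{a,b\}$. It remains to show that the player who balances $\{a,b\}$ wins.

This player maintains a family of disjoint balanced cliques, whose vertices we call \emph{covered}. At first the family consists of $\{a,b\}$ and of the traps that are not intact. He ensures that after each of his answers:
\begin{itemize}
\item[--] the token is on a covered vertex;
\item[--] each trap is either entirely covered, or intact and uncovered;
\item[--] a heap $v\notin\{a,b\}$ is covered if and only if $T(v,j)$ is covered.
\end{itemize}
An offer, or a move to a covered vertex, is answered by (A1). The opponent has two other kinds of moves.

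He may move to an uncovered heap $v$. The player then moves to the vertex $x$ of the intact trap $T(v,j)$ and decreases it to $w(v)$. No live arc leaves $v$ or this trap, so the cliques $\{v,x\}$ and $\{p,q\}$ are balanced. They are added to the family.

He may also move from the current heap into an uncovered trap. The current heap is covered, so either it is $a$ or $b$, or the index of this trap is not $j$. In both cases the arc of the trap is live. The player balances the trap by (A2) and adds it to the family.

The player thus always has an answer. Since the game is finite, he wins.

\smallskip
\noindent$\bullet$ \emph{Step 4. Suppose that all switches are off, no heavy probe has been offered, and a player $A$ moves from a heap to $\ell$. If the vector of heap weights is not valid, and before this move all traps were intact except possibly one balanced trap, then $A$ wins. If the vector is valid and all traps are intact, then $A$ loses.}

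In the first case, the opponent loses by Step 1 if he moves to a heap. If he moves to $\ell'$, then $A$ chooses an index $j$ whose traps are all intact, and moves to the output of $C_j$. He wins by Step 3 and (C).

In the second case, the opponent moves to $\ell'$. Probing $F$ loses for $A$ since $F$ is off. Moving to the output of $C_1$ or $C_2$ loses by Step 3 and (C).

\smallskip
\noindent$\bullet$ \emph{Step 5. The winner of the ring game wins on the mixed graph.}

He follows his ring strategy as long as his opponent plays moves of the ring game. This is possible because $H$ is a clique, and because by Lemma~\ref{lem:ring} consecutive moves use different heaps and all weights stay positive. Consider the first deviation of the opponent.
\begin{itemize}
\item[--] If he decreases a heap and leaves an invalid vector, the player moves to $\ell$ and wins by Step 4.
\item[--] If he moves to $\ell$, he loses by Step 4.
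\item[--] If he offers a probe, the player accepts and wins, since all switches are off.
\item[--] Otherwise he enters a trap from the heap $v$ that the player has just decreased. By Step 2, the player can balance this trap with (A2) and keep it balanced with (A1). The opponent loses inside the trap unless he leaves it by moving from $x$ to $v$. But then $v$ has been decreased twice with no other heap played in between, so the vector is not valid by Lemma~\ref{lem:ring}. The trap is still balanced, so the player moves to $\ell$ and wins by Step 4.
\end{itemize}
These are all the possible deviations, and the theorem follows.
\end{proof}

\begin{prob}
Duch\^ene and Renault \cite{DR} also asked about {\sc Vertexnim} under the move then remove convention. We do not settle this case, since our gadgets rely on blocking a player and we know no analogue of Lemma~\ref{lem:shift} for it. Is this game EXPTIME-complete as well?
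\end{prob}

\section{Mis\`ere versions}\label{sec:misere}

In mis\`ere play, a player who has no move wins. In {\sc NimG-RM}, this happens to a player who starts his turn on an empty vertex. The previous sections give the exact complexity of two problems that were shown to be PSPACE-hard in \cite{RS}.

\begin{theo}\label{thm:misere}
On undirected graphs without loops and with binary weights, deciding the mis\`ere outcome is EXPTIME-complete both for {\sc NimG-RM} and for {\sc NimG-MR}.
\end{theo}

\begin{proof}
$\bullet$ Consider mis\`ere {\sc NimG-RM} on a graph without isolated vertices, starting from a nonempty vertex. Moving to an empty vertex loses at once, and a player who has no other move is forced to do so. The outcome is therefore that of {\sc Strict NimG}, and Theorem~\ref{thm:strict} applies.

$\bullet$ For {\sc NimG-MR}, we use the reduction from normal play given in \cite{RS}: attach to each vertex a pendant path of three unit vertices. A player who enters such a path loses, because his opponent moves to the second vertex and forces him to make the last move. A player who has no move in the original graph must enter a path. So the mis\`ere outcome of the new position is the normal outcome of the old one, and Theorem~\ref{thm:mr} applies.
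\end{proof}

\section*{Conclusion}

On undirected graphs with binary weights, the polynomial algorithms of Duch\^ene and Renault cannot be extended to nim-values, nor even to the sum with $*$, and no complexity assumption is needed to say so. For {\sc Vertex NimG}, the four combinations of move order and ending rule are now classified on general undirected graphs. Remove then move in normal play is polynomial \cite{DR}, and the three others are EXPTIME-complete. The main case left open is {\sc Vertexnim} when the token is moved first.

\end{document}
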